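# A Cube-Root Stability Threshold for Online Parallel Estimation of Sparse Signals with Exponential Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the online parallel algorithm of Yang, Zhang, Pesavento and Palomar when past samples are discounted by a forgetting factor $\beta<1$, a case that those authors examined only by simulation. We consider i.i.d. regressors that are bounded after whitening, with a diagonal scaling bounded away from zero. Let $W=1/(1-\beta)$ be sufficiently large, let $\kappa$ measure the conditioning of the regressors, and let $m$ iterations be performed per sample. We show that the worst-case threshold for mean-square stability of the algorithm without its reset step is $\kappa\asymp mW^3$. Specifically, i) there is a four-dimensional example with $\kappa=O(mW^3)$ on which the algorithm diverges exponentially, even for a constant noiseless signal that the exact recursive LASSO recovers; ii) in this example, the reset step only turns the divergence into repeated errors of order $\sqrt\kappa$ times the signal; and iii) if $\kappa$ is below a small multiple of $mW^3$, the algorithm without the reset is exponentially stable and tracks time-varying signals. For one iteration per sample, the critical window is thus of order $\kappa^{1/3}$.

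## I. Introduction

Sensor networks and cognitive radios often have to follow a sparse signal that changes over time. A standard approach is to minimize an $\ell_1$-regularized least-squares (LS) loss in which a sample of age $j$ has weight $\beta^j$. The resulting recursive LASSO effectively uses the last $W=1/(1-\beta)$ samples. Since an exact solution at every time instance is expensive, online methods spend only a few iterations on each sample. Examples are online coordinate descent [2], SPARLS [3] and, without regularization, line-search versions of recursive least squares (RLS) [4].

Yang, Zhang, Pesavento and Palomar [1] proposed to move all elements simultaneously toward their best responses, with a closed-form stepsize. This stepsize was developed further for batch problems in [5]. For $\beta=1$, strong consistency is established in [1]. For $\beta<1$, the authors point out that their analysis no longer applies, and they report simulations in which the algorithm is nearly as accurate as the exact estimator. It is natural to ask how far their theorem extends to this case.

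To our knowledge, the existing theory does not answer this question. Stability results for LMS and exact RLS [6] concern different gain matrices. Analyses of online proximal gradient and thresholding methods [7], [8] use a scalar stepsize. The best response, by contrast, divides the gradient by the diagonal of the weighted sample covariance. With forgetting, this diagonal never converges, and it is correlated with the gradient.

Such correlations are known to be harmful elsewhere. They can destabilize signed-regressor LMS [9], and they explain the failure of Adam and RMSProp on certain noisy problems [10], [11]. These are the closest precedents for our example. The present setting differs in that the data can be noiseless and every step is a line search that decreases the full weighted loss. We also determine the order of the window at which failure begins. Our contributions are as follows.

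1) For every sufficiently large $W$ and every number $m$ of iterations per sample, we construct bounded i.i.d. regressors in $\mathbb R^4$, with condition number $O(mW^3)$, on which the algorithm is unstable. The example covers both the closed-form stepsize and the exact line search, and it tolerates small noise and regularization. The reset step of [1] does not restore accuracy.

2) We show that this order is optimal. For i.i.d. regressors that satisfy the boundedness assumption (A2) below, and for sufficiently large $W$, the algorithm without the reset is mean-square stable whenever the condition number is below a small multiple of $mW^3$. The bound allows for bounded noise, regularization and signal drift.

3) We observe that a constant scaling, obtained from suitable proximal weights, removes the threshold.

Section II gives the model and the algorithm. The threshold is established in Section III, the constant scaling is discussed in Section IV, and Section V concludes. The two main proofs are in the appendices.

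*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|u\|_S^2=u^TSu$. $\mathrm{Diag}(S)$ is the diagonal part of $S$, and $\mathcal S_\lambda$ is elementwise soft-thresholding. $\mathcal F_t$ is the history up to time $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The positive constants $c,C$ may change from line to line and depend only on the bound $B$ in (A2).

## II. System Model and Problem Formulation

At time $t=1,2,\ldots$ we observe $g_t\in\mathbb R^K$ and $y_t=g_t^Tx_t^\star+v_t$. Put $h=1-\beta=1/W$ and $\theta_t=h/(1-\beta^t)$. The sequence $\theta_t$ is decreasing, with $\theta_1=1$ and $h\le\theta_t\le h+1/t$. Define
$$S_t=(1-\theta_t)S_{t-1}+\theta_tg_tg_t^T,\qquad b_t=(1-\theta_t)b_{t-1}+\theta_ty_tg_t .$$
Sample $\tau$ then has weight $\theta_t\beta^{t-\tau}$, and the weights sum to one. The recursive LASSO $x_t^{\rm lasso}$ minimizes
$$L_t(x)=\tfrac12x^TS_tx-b_t^Tx+\lambda_t\|x\|_1 .$$
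Up to an additive constant, this is the loss with forgetting in [1], multiplied by $t\theta_t$. In particular, a gain $\mu/t$, as simulated there, gives $\lambda_t\le\mu$.

We fix a proximal weight $\nu\in[0,1]$ in this normalization and write $D_t=\mathrm{Diag}(S_t)+\nu I$. The algorithm of [1] is the case $m=1$ of the following, with the reset.

> **Algorithm 1.** Set $x_1=0$. At time $t$, start from $x=x_t$ and perform Steps 1 and 2 a total of $m$ times. Call the result $\tilde x_t$.
>
> **Step 1 (Direction).** Compute $\hat x=D_t^{-1}\mathcal S_{\lambda_t}(D_tx-S_tx+b_t)$ and $d=\hat x-x$.
>
> **Step 2 (Stepsize).** Replace $x$ by $x+\gamma d$, where $\gamma=1$ if $\|d\|_{S_t}=0$, and otherwise
> $$\gamma=\min\Big\{1,\ \frac{(b_t-S_tx)^Td-\lambda_t(\|\hat x\|_1-\|x\|_1)}{\|d\|_{S_t}^2}\Big\}.$$
>
> **Step 3 (Reset, optional).** Set $x_{t+1}=0$ if the reset is used and $L_t(\tilde x_t)>0$. Otherwise set $x_{t+1}=\tilde x_t$.

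We make the following assumptions.

**(A1)** The $g_t$ are identically distributed, and $g_{t+1}$ is independent of $\mathcal F_t$. The matrix $G=\mathbb E[g_tg_t^T]$ has unit diagonal and $\lambda_{\min}(G)\ge1/\kappa$.

**(A2)** Almost surely, $g_t^TG^{-1}g_t\le B$ and $g_{t,k}^2+\nu\ge1/B$ for all $k$.

**(A3)** The sequences $x_t^\star$ and $\lambda_t\ge0$ are deterministic, and $\lambda_t+|v_t|+\|x_{t+1}^\star-x_t^\star\|\le\omega$ for all $t$.

These assumptions imply $1\le\lambda_{\max}(G)\le K\le B$. Hence $1/\lambda_{\min}(G)$ is the condition number up to a factor $B$. They also imply $S_t\preceq BG$ and
$$B^{-1}I\preceq D_t\preceq(B+1)I,\qquad S_t\preceq KD_t. \tag{1}$$

Our results hold for all *admissible* stepsizes, meaning those that are $\mathcal F_t$-measurable and satisfy
$$1/K\le\gamma\le1,\qquad \gamma\|d\|_{S_t}^2\le\|d\|_{D_t}^2+2\lambda_t\|d\|_1. \tag{2}$$
To see that Step 2 is admissible, note that
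$$D_td=b_t-S_tx-\lambda_t\xi\quad\text{for some }\xi\in\partial\|\hat x\|_1. \tag{3}$$
The numerator in Step 2 is therefore $\|d\|_{D_t}^2+\lambda_t(\xi^Td-\|\hat x\|_1+\|x\|_1)$. The term in parentheses lies in $[0,2\|d\|_1]$, so (1) gives (2). The exact line search over $[0,1]$ is admissible too, since the one-sided derivatives of $L_t(x+\gamma d)$ on $(0,1)$ equal $\gamma\|d\|_{S_t}^2-\|d\|_{D_t}^2$ minus a number in $[0,2\lambda_t\|d\|_1]$.

The problem is to determine when the error $e_t=x_t^\star-x_t$ is stable.

## III. The Stability Threshold

We first reduce Algorithm 1 to a homogeneous recursion. Fix $t$ and write $S=S_t$, $D=D_t$. An *ideal step* is a map
$$u\mapsto u-\gamma d,\qquad d=D^{-1}Su,\qquad 1/K\le\gamma\le1,\qquad\gamma\|d\|_S^2\le\|d\|_D^2 .$$

**Lemma 1 (Dissipation).** *Let $e=u_0,u_1,\ldots,u_m=e^+$ be linked by ideal steps, and let $Q=\sum_{j<m}\|Su_j\|^2$. Then $\|u_j\|_S$ is nonincreasing, and:*

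- *(a) $cQ\le\|e\|_S^2-\|e^+\|_S^2\le CQ$;*
- *(b) $\|e^+\|_D^2\le\|e\|_D^2-K^{-1}\sum_{j<m}\|u_j\|_S^2$;*
- *(c) $\|e^+-e\|\le C\sqrt{mQ}$;*
- *(d) some vector $e^\circ$ satisfies $m\|Se^\circ\|^2\le Q$ and $\|e^+-e^\circ\|_S^2\le CQ$.*

*Proof:* A step lowers $\|u\|_S^2$ by $2\gamma\|d\|_D^2-\gamma^2\|d\|_S^2$, which lies between $\gamma\|d\|_D^2$ and $2\gamma\|d\|_D^2$. With (1), this gives (a).

Next, $\|d\|_D^2=d^TSu\le\|d\|_S\|u\|_S$ implies $\gamma\|d\|_D^2\le\|u\|_S^2$. The step thus lowers $\|u\|_D^2$ by $2\gamma\|u\|_S^2-\gamma^2\|d\|_D^2\ge\gamma\|u\|_S^2$, which gives (b). Part (c) follows from the Cauchy–Schwarz inequality.

For (d), let $e^\circ$ minimize $\|Su_j\|$ over $j<m$. Then
$$\|e^+-e^\circ\|_S^2\le-2(Se^\circ)^T(e^+-e^\circ)\le C\|Se^\circ\|\sum_{j<m}\|Su_j\|\le CQ.\qquad\blacksquare$$

**Lemma 2 (Reduction).** *Under (A1)–(A3), there is an $\mathcal F_t$-measurable vector $e_t^+$, obtained from $e_t$ by $m$ ideal steps, such that $\tilde e_t=x_t^\star-\tilde x_t$ satisfies $\|\tilde e_t-e_t^+\|\le C^mW\omega$.*

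*Proof:* The mean age of the samples is at most $W$, so $\|b_t-Sx_t^\star\|\le CW\omega$. By (3), an actual step maps $e=x_t^\star-x$ to $e-\gamma d$, where $\|d-D^{-1}Se\|\le CW\omega$.

Suppose that $\|u-e\|\le\rho$ with $\rho\ge W\omega$. Put $d_0=D^{-1}Su$ and $\gamma_0=\min\{\gamma,\|d_0\|_D^2/\|d_0\|_S^2\}$, reading the ratio as $+\infty$ if its denominator vanishes. By (1) this defines an ideal step, and $\|d-d_0\|\le C\rho$. If $\gamma_0<\gamma$, then $\|d_0\|_S\ge\|d_0\|_D$, and (2) yields
$$(\gamma-\gamma_0)\|d_0\|_D^2\le\gamma\|d_0\|_S^2-\|d_0\|_D^2\le C\rho(\|d_0\|+\rho).$$
Hence $(\gamma-\gamma_0)\|d_0\|\le C\rho$ in all cases, and the two steps end within $C\rho$ of each other. Repeating this $m$ times proves the claim. $\blacksquare$

We now construct the example. Take the orthonormal basis
$$f_1=\tfrac12(1,1,1,1)^T,\quad f_2=\tfrac12(1,1,-1,-1)^T,\quad f_3=\tfrac12(1,-1,1,-1)^T,\quad f_4=\tfrac12(1,-1,-1,1)^T .$$
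Let $(s_1,\ldots,s_4)$ be uniform on the eight sign vectors with $s_1s_2s_3s_4=1$, and put
$$g=\sum_{i=1}^4\sigma_is_if_i,\qquad \sigma_2=\delta,\quad\sigma_3^2=\frac{Ah}m,\quad\sigma_4^2=\frac{\eta^2h^3}m,\quad\sum_i\sigma_i^2=4. \tag{4}$$
Here all $\sigma_i$ are positive, and $\delta,\eta\le1/10$ and $A\ge1$ are absolute constants fixed in Appendix A. The signs are pairwise independent, so $g$ has mean zero and $G=\sum_i\sigma_i^2f_if_i^T$. For large $W$, Assumptions (A1)–(A2) hold with $B=4$, any $\nu\in[0,1]$, and
$$\kappa=1/\sigma_4^2=mW^3/\eta^2 .$$

**Theorem 3 (Instability).** *There are absolute constants $\delta,A,\eta,C_1$ such that the following holds for all $W\ge C_1$, all $m\ge1$ and all admissible stepsizes. Let the regressors be i.i.d. as in (4), let $x_t^\star\equiv x^\star=(\alpha,0,0,0)^T$ with $\alpha>0$, and let (A1)–(A3) hold with $\omega\le C_1^{-m}W^{-7}\alpha$. Put $T=\exp(W^{1/4})$.*

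*(a) Without the reset, $\mathbb E\|e_t\|^2\to\infty$ exponentially fast. Moreover, with probability at least $0.9$,*
$$\|e_t\|\ge\frac\alpha3\exp\Big(\frac t{C_1W^3}\Big)\qquad\text{for all }t\le T.$$

*(b) With the reset, the following holds with probability at least $0.9$. We have $\|e_t\|\ge\alpha/3$ for all $t\le T$, and every interval of length $C_1W^3\log\kappa$ in $[1,T]$ contains a time at which $\|e_t\|\ge\alpha\sqrt\kappa/4$.*

*(c) In both cases the event can be chosen so that also $\|x_t^{\rm lasso}-x^\star\|\le\alpha W^{-3}$ for $C_1\le t\le T$.*

*Proof:* See Appendix A. $\blacksquare$

The next theorem shows that no example with a condition number of smaller order exists.

**Theorem 4 (Stability).** *For every $B$ there is a constant $C_2$ with the following property. Suppose that (A1)–(A3) hold, $W\ge C_2$ and $\kappa\le mW^3/C_2$. Then Algorithm 1 without the reset, with any admissible stepsizes, satisfies for all $t$*
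$$\mathbb E\|e_t\|^2\le(mW)^{C_2}\Big[\exp\Big(-\frac t{C_2(W+\kappa/m)}\Big)\|x_1^\star\|^2+C_2^m\omega^2\Big].$$

*Proof:* See Appendix B. $\blacksquare$

We make three comments on these results.

i) Fix $B\ge4$ and $m=1$, and omit the reset. Stability holds for all regressors satisfying (A1)–(A2) when $W\ge C\kappa^{1/3}$. It fails for some of them when $C_1\le W\le(\eta^2\kappa)^{1/3}$. For a given large window, order $\max\{1,\kappa/W^3\}$ iterations per sample are necessary and sufficient. In particular, no fixed number of iterations makes the algorithm stable for all such regressors.

ii) The exponent has a heuristic explanation. Let $\zeta$ be the weighted average of $s_3s_4$. The third mode relaxes within one window, so $f_3^Te\approx-(\sigma_4/\sigma_3)\zeta f_4^Te$. Since $s_1s_2=s_3s_4$, the same $\zeta$ appears in $D_t$, where it couples $f_3$ back to $f_4$. Each sample moves $\zeta$ by about $h$. The fourth mode therefore has a mean relative gain of order $(\sigma_4/\sigma_3)h^2$, against a loss of order $m\sigma_4^2$. With $\sigma_3^2\asymp h/m$, the gain dominates when $\sigma_4^2\ll h^3/m$.

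iii) Theorem 4 makes no claim for the algorithm with the reset. We have not optimized the constants, the prefactors in Theorem 4, or the tolerance for $\omega$ in Theorem 3.

## IV. Implementation and Extensions

The framework of [1] allows the proximal weights to depend on the element and on time. Choosing the weight $B+1-(S_t)_{kk}$ for element $k$ makes $D_t=(B+1)I$. This gives up the adaptive scaling, but it removes the threshold at no additional cost per iteration.

**Proposition 5 (Constant Scaling).** *Suppose that (A1)–(A3) hold, and run Algorithm 1 with $D_t=(B+1)I$ and without the reset. Then, for every $\beta\in(0,1)$,*
$$\big(\mathbb E\|e_t\|^2\big)^{1/2}\le\Big(1-\frac c{\kappa W}\Big)^{t-1}\|x_1^\star\|+C^m\kappa W^2\omega .$$

*Proof:* The argument is the classical one for LMS. Since (1) still holds, so do Lemmas 1 and 2. We have $\|e_t\|_{S_t}^2\ge h(g_t^Te_t)^2$, and $g_t$ is independent of $e_t$. Lemma 1(b) therefore gives $\mathbb E\|e_t^+\|^2\le(1-ch/\kappa)\mathbb E\|e_t\|^2$. Lemma 2, Minkowski's inequality and summation of a geometric series complete the proof. $\blacksquare$

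The instability in Theorem 3 is thus caused by the fluctuation of the best-response scaling.

## V. Concluding Remarks

We have determined how far the convergence guarantee of [1] extends to exponential forgetting. Under (A1)–(A3), for large windows and without the reset, worst-case stability holds up to $\kappa\asymp mW^3$ and fails beyond it. The failure occurs on an example that the exact estimator solves accurately, and the reset does not repair it. Unbounded regressors, including the Gaussian ones simulated in [1], are not covered by our theorems. The corresponding threshold for the sequential algorithm of [2] also remains to be determined.

## Appendix A: Proof of Theorem 3

Both appendices use the perturbed Lyapunov function method of stochastic approximation [12]. Symbols introduced in an appendix are local to it. We also use the maximal Azuma–Hoeffding inequality [13]: a martingale with $M_0=0$ and $|M_j-M_{j-1}|\le a_j$ satisfies
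$$\Pr\Big(\max_{j\le n}|M_j|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_{j\le n}a_j^2}\Big).$$

In this appendix, $c$, $C$ and $O(\cdot)$ are absolute and do not depend on $\delta,A,\eta$. We first choose $\delta$ and a number $z_0\le1/5$ small, then $A$ large, then $\eta$ small, and finally $W$ large. By scaling we take $\alpha=1$. For large $C_1$, Lemma 2 gives
$$\|\tilde e_t-e_t^+\|\le\sigma_4h^4,\qquad\omega\le\sigma_4h^4. \tag{5}$$

The proof has six parts. We introduce coordinates, show that the first three modes follow the fourth, and show that the fourth then grows. We next fix an event of high probability, treat the start from zero, and conclude.

**Part 1) Coordinates.** Let $\chi_t=(s_1s_4,s_2s_4,s_3s_4)^T$ be formed from the signs of $g_t$. It has mean zero, and $s_js_l=\chi_{t,i}$ whenever $\{i,j,l\}=\{1,2,3\}$. Put
$$\zeta_t=(1-\theta_t)\zeta_{t-1}+\theta_t\chi_t,\qquad z_t=\|\zeta_t\|\quad(t\ge1).$$
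For $u\in\mathbb R^4$ write $p_i=p_i(u)=\sigma_if_i^Tu$ and $p=(p_1,p_2,p_3)^T$. Then
$$\|u\|_{S_t}^2=p^TJ_tp+2p_4\zeta_t^Tp+p_4^2, \tag{6}$$
where $J_t$ has unit diagonal and $(j,l)$ entry $\zeta_{t,i}$. In particular, $\|J_t-I\|\le\sqrt2z_t$.

Let $X_t=\mathrm{Diag}(g_tg_t^T)-I$ and $\Delta_t=D_t-(1+\nu)I$. The entries of $X_t$ are linear forms in $\chi_t$ with coefficients $O(\delta)$, and $g_t=\pm2f_1+O(\delta)$. Hence
$$\|X_t\|\le C\delta,\qquad\|\Delta_t\|\le C\delta z_t,\qquad S_t=4f_1f_1^T+O(\delta). \tag{7}$$
Direct expansion gives $f_4^TX_tf_4=0$ and $f_4^TX_tf_i=\frac12(\sigma_i\sigma_4+\sigma_j\sigma_l)\chi_{t,i}$. Therefore
$$Y_t(u):=\frac{\sigma_4f_4^TD_tu}{1+\nu}=p_4+\sum_{i=1}^3k_i\zeta_{t,i}p_i,\qquad k_i=\frac{\sigma_4(\sigma_i\sigma_4+\sigma_j\sigma_l)}{2(1+\nu)\sigma_i}. \tag{8}$$
With $k=k_3$, we have $0<k_1,k_2\le k$ and $\delta\eta h/(3\sqrt A)\le k\le h$.

The iterations nearly conserve $Y_t$. Indeed, $\|f_4\|_{S_t}=\sigma_4$, so Lemma 1 gives
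$$|f_4^TD_t(e_t^+-e_t)|\le\sigma_4\sum_{j<m}\|u_j\|_{S_t}\le\sigma_4\min\{2\sqrt m\|e_t\|_{D_t},\ m\|e_t\|_{S_t}\}. \tag{9}$$

Finally, $2L_t(x)=\|x^\star-x\|_{S_t}^2-\|x^\star\|_{S_t}^2+O(\omega\|x\|)$. A reset at time $t$ thus requires
$$\|\tilde e_t\|_{S_t}^2\ge1-C\delta-C\omega(1+\|\tilde e_t\|). \tag{10}$$

**Part 2) The first three modes follow the fourth.** Whenever $z_t\le1/4$, define
$$F_t(u)=\|p+p_4J_t^{-1}\zeta_t\|_{J_t}^2 .$$
By (6), $\|u\|_{S_t}^2=F_t(u)+\ell_tp_4^2$ for some $\ell_t\in[0,1]$. For $i\le3$, $f_i^TS_tu=\sigma_i(J_tp+p_4\zeta_t)_i$, so
$$F_t(u)\le C\|S_tu\|^2/\sigma_3^2. \tag{11}$$

In this part, assume that $t\ge W$, $z_t\le z_0$, $f_4^Te_t\ge1/4$, and no reset occurs at time $t$. Then $\theta:=\theta_{t+1}\in[h,2h]$ and $z_{t+1}\le1/4$.

Consider the iterations first. Lemma 1(c) gives
$$|p_4(e_t^+)-p_4(e_t)|\le Ch^{3/2}\sqrt Q. \tag{12}$$
Together with Lemma 1(a) and Young's inequality, this yields
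$$F_t(e_t^+)\le F_t(e_t)-cQ+Ch^3p_4(e_t)^2. \tag{13}$$
By Lemma 1(d) and (11),
$$F_t(e_t^+)\le2F_t(e^\circ)+2\|e_t^+-e^\circ\|_{S_t}^2\le CQ/(Ah).$$
By (5), $F_t(e_{t+1})\le(1+h)F_t(e_t^+)+Ch^7\sigma_4^2$. Combining these three bounds, for large $A$ we obtain
$$F_t(e_{t+1})\le(1-cAh)F_t(e_t)+Ch^3p_4(e_t)^2. \tag{14}$$

Now consider the arrival of a sample. The vector $J^{-1}\zeta$ is a smooth function of $\zeta$ on $\|\zeta\|\le1/4$. Its increment is therefore $O(h)$, with conditional mean $O(hz_t+h^2)$. The norm $\|\cdot\|_J$ changes by a factor $1+O(h)$. Expanding the square and using Young's inequality, we obtain for $\mathcal F_t$-measurable $u$
$$\begin{aligned}|F_{t+1}(u)-F_t(u)|&\le Ch\,(F_t(u)+p_4^2),\\ \mathbb E_tF_{t+1}(u)&\le(1+Ch)F_t(u)+Ch(z_t^2+h)p_4^2.\end{aligned} \tag{15}$$

Put $\phi_t=F_t(e_t)/p_4(e_t)^2$. Call $t$ *regular* if
$$t\ge W,\qquad z_t\le z_0,\qquad f_4^Te_t\ge1/4,\qquad\phi_t\le1 .$$
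At a regular time without a reset, (13) gives $Q\le Cp_4(e_t)^2$. By (12) and (5), $p_4$ then changes by a factor $1+O(h^{3/2})$. Hence $\tilde\phi:=F_t(e_{t+1})/p_4(e_{t+1})^2$ satisfies $\tilde\phi\le(1-cAh)\phi_t+Ch^3$. For large $A$, (15) now gives
$$\phi_{t+1}\le1,\qquad|\phi_{t+1}-\tilde\phi|\le Ch,\qquad\mathbb E_t\phi_{t+1}\le(1-cAh)\phi_t+Ch(z_t^2+h). \tag{16}$$

**Part 3) The fourth mode grows.** Let $t$ be regular and without a reset, and write $\zeta=\zeta_t$, $z=z_t$. We have $\|e_t\|_{S_t}^2\le2p_4(e_t)^2$ and $Y_t(e_t)=(1+O(k))p_4(e_t)$. Since $m\sigma_4^2=\eta^2h^3$, (5) and (9) imply
$$|\log Y_t(e_{t+1})-\log Y_t(e_t)|\le C\eta^2h^3. \tag{17}$$

Let $p,p_4$ now be the coordinates of $e_{t+1}$. By the definition of $F_t$,
$$p/p_4=-\zeta+O\big(\sqrt{\phi_t}+h^{3/2}+z^2\big).$$
By (8), the new sample changes $Y$ by $\theta\sum_ik_i(\chi_{t+1,i}-\zeta_i)p_i=O(khp_4)$. The conditional mean of this change is
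$$-\theta\sum_ik_i\zeta_ip_i\ \ge\ \theta kp_4\Big[\zeta_3^2-Cz\big(\sqrt{\phi_t}+h^{3/2}+z^2\big)\Big].$$
We divide by $Y_t(e_{t+1})=(1+O(k))p_4$, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and apply (17). This gives
$$\mathbb E_t\log\frac{Y_{t+1}(e_{t+1})}{Y_t(e_t)}\ge k\theta\zeta_3^2-Ckh\big(z\sqrt{\phi_t}+z^3+hz^2+h^{3/2}\big)-C\eta^2h^3. \tag{18}$$

To make the drift positive at every regular time, define
$$\Phi_t=\log Y_t(e_t)+k\big(\tfrac12\zeta_{t,3}^2-\tfrac1{12}z_t^2-\varepsilon\phi_t\big),$$
where $\varepsilon>0$ is a small absolute constant. The recursion for $\zeta_t$ gives
$$\mathbb E_t\zeta_{t+1,3}^2-\zeta_3^2\ge\theta^2-2\theta\zeta_3^2,\qquad\mathbb E_tz_{t+1}^2-z^2\le3\theta^2-\theta z^2 .$$
With (16) and (18), it follows that
$$\frac{\mathbb E_t\Phi_{t+1}-\Phi_t}k\ge\frac{h^2}4+\frac{hz^2}{12}+c\varepsilon Ah\phi_t-C\varepsilon h(z^2+h)-Ch\big(z\sqrt{\phi_t}+z^3+hz^2+h^{3/2}\big)-\frac{C\eta\sqrt A}\delta h^2 .$$
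Choose $\varepsilon$ and $z_0$ so that $C\varepsilon\le1/100$ and $Cz_0\le1/100$. Use $Cz\sqrt{\phi_t}\le z^2/100+C'\phi_t$, and take $A$ so large that $c\varepsilon A\ge C'$. For small $\eta$ and then small $h$, we obtain the first of the bounds
$$\mathbb E_t\Phi_{t+1}-\Phi_t\ge kh^2/5,\qquad|\Phi_{t+1}-\mathbb E_t\Phi_{t+1}|\le Ckh. \tag{19}$$
The second holds because $e_{t+1}$ is $\mathcal F_t$-measurable and the new sample changes each term of $\Phi$ by $O(kh)$.

**Part 4) An event of high probability.** Put $T_0=\lceil W^{4/3}\rceil$. For a large absolute constant $C_0$, each of the following events has probability at least $0.97$.

*(E1) We have $z_t\le C_0\theta_t^{1/3}$ for all $t\le T$.*

The squared weights in $\zeta_t$ sum to at most $\theta_t$. The failure probability is thus at most $\sum_{t\le T}6\exp(-C_0^2\theta_t^{-1/3}/6)$, which is small because $\theta_t\le2/\min\{t,W\}$.

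*(E2) For both $u_\tau=e_\tau$ and $u_\tau=f_4$, the sum of $\theta_\tau u_\tau^TX_\tau e_\tau\mathbf 1\{\|e_\tau\|\le2\}$ over any interval of length at most $T_0$ in $[1,T]$ has absolute value at most $C_0\delta$.*

The summands are martingale differences bounded by $C\delta\theta_\tau$. Divide time into blocks of length $T_0$. The sum of $\theta_\tau^2$ is $O(1)$ on the first block and $O(W^{-2/3})$ on each later one. The maximal inequality and a union bound give the claim.

*(E3) Let $M_{t+1}-M_t=\Phi_{t+1}-\mathbb E_t\Phi_{t+1}$ at regular times without a reset, and let $M_{t+1}=M_t$ otherwise. Then $M_t-M_{t'}\ge-\frac1{10}-\frac1{10}kh^2(t-t')$ for all $t'\le t\le T$.*

By (19) and $(x+y)^2\ge4xy$, each pair $(t',t)$ fails with probability at most $2e^{-c/k}\le2e^{-cW}$. There are at most $T^2$ pairs.

We now work on the intersection of these events, which has probability at least $0.9$, and with times up to $T$. In particular, $z_t\le z_0/2$ for $t\ge W$.

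**Part 5) The start from zero.** Let $t_0$ be $1$ or the time just after a reset, so that $e_{t_0}=x^\star$. Put $t_1=t_0+T_0$. We claim that no reset occurs in $[t_0,t_1)$ and that, for $t_0\le t\le t_1$,
$$\|e_t\|\le2,\qquad|f_1^Te_t|\le\tfrac12,\qquad f_4^Te_t\ge0.45. \tag{20}$$

These bounds hold at $t_0$. Suppose that the claim holds up to some $t<t_1$. Lemma 1(b), (5) and (7) give $\|\tilde e_t\|\le3$. Since $Q\ge\|S_te_t\|^2=16(f_1^Te_t)^2+O(\delta)$, Lemma 1(a) gives
$$\|\tilde e_t\|_{S_t}^2\le4(1-c)(f_1^Te_t)^2+C\delta\le1-c+C\delta .$$
For small $\delta$, this excludes a reset by (10), and it gives $|f_1^Te_{t+1}|\le1/2$ by (7).

For the other two bounds, we follow $e^TDe$ and $f_4^TDe$ from time $t_0$.

- The arrival of sample $\tau$ changes them by $\theta_\tau u_\tau^T(X_\tau-\Delta_{\tau-1})e_\tau$, with $u_\tau$ as in (E2). By (E1), (E2) and (7), the sum over $t_0<\tau\le t$ has absolute value at most $C\delta(1+\sum_\tau\theta_{\tau-1}^{4/3})\le C\delta$.
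- The iterations at one time instance increase $e^TDe$ by at most $Ch^4$. By (9), they change $f_4^TDe$ by at most $Ch^{3/2}$. Over $T_0$ instances these changes total $O(h^{1/6})$.

Hence $\|e_{t+1}\|\le1+C\delta$ and $f_4^Te_{t+1}=1/2+O(\delta)$, which proves the claim.

Next we show that $t_1$ is regular. At $t=t_0+\lceil W\rceil+1$, both $S_{t-1}$ and $S_t$ are within constant factors of $G$. Lemma 1(b) and (5) then give
$$F_t(e_t)\le C\|e_t\|_{S_{t-1}}^2\le C/m=C\sigma_4^2/(\eta^2h^3).$$
From this time until $t_1$, (14), (15) and (20) give
$$F_{t+1}(e_{t+1})\le(1-cAh)F_t(e_t)+Ch\sigma_4^2 .$$
Thus $\phi_{t_1}\le C/A+C\eta^{-2}W^3\exp(-cW^{1/3})\le1$.

**Part 6) Conclusion.** Note that $\Phi_t=\log(\sigma_4f_4^Te_t)+O(k)$ whenever $\phi_t\le1$ and $f_4^Te_t>0$. By induction, (16), (19) and (E3) show that every time from $t_1$ up to the next reset is regular, and that
$$f_4^Te_t\ge0.9\,f_4^Te_{t_1}\exp\big(kh^2(t-t_1)/10\big). \tag{21}$$
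Since $kh^2T_0\to0$, (20) and (21) give
$$\|e_t\|\ge\tfrac13\exp\big(kh^2(t-t_0+1)/10\big) \tag{22}$$
from $t_0$ up to the next reset. As $kh^2\ge\delta\eta h^3/(3\sqrt A)$, this proves the pathwise claim in (a) and the first claim in (b).

If $t$ is regular and $\|e_t\|\le1/(4\sigma_4)$, then $\|e_t\|_{S_t}^2\le2p_4(e_t)^2\le1/8$. By Lemma 1 and (5), condition (10) then fails. A reset therefore requires $\|e_t\|\ge\sqrt\kappa/4$. An interval of length $C_1W^3\log\kappa$ either contains a reset or, by (22), ends with an error at least this large. This proves (b).

For (c), (E1) and (6) give $S_t\succeq G/2$ for $t\ge C_1$. The optimality condition for the LASSO gives $\|S_t(x_t^{\rm lasso}-x^\star)\|\le4\omega$. Its error is thus at most $8\kappa\omega\le W^{-3}$.

It remains to prove mean-square divergence without the reset, for which we drop the restriction to (E1)–(E3). Call a regular time *strong* if $z_t\le z_0/2$ and $f_4^Te_t\ge0.45$. This is an $\mathcal F_t$-event, and we have shown that $1+T_0$ is strong with probability at least $0.9$.

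Condition on the history up to a strong time, and consider the next $\lceil W^4\rceil$ instances. By the bounds used in Part 4, with probability at least $1/2$ the new samples contribute at most $z_0/4$ to $\zeta_t$ throughout this block and the inequalities of (E3) hold on it. In that case (21) holds on the block, $f_4^Te$ is multiplied by at least $4$, and the block ends at a strong time. For $t$ in block $j=0,1,\ldots$, we conclude that
$$\mathbb E\|e_t\|^2\ge0.9\cdot2^{-j-1}\,(0.4\cdot4^j)^2,$$
which grows exponentially in $t$. $\blacksquare$

## Appendix B: Proof of Theorem 4

The proof has four parts. We define a Lyapunov function with two terms. The first decreases when $S_t$ is close to $G$, and the second controls the remaining times. We then combine them.

**Part 1) The Lyapunov function.** We choose large constants $M$ and then $A$, depending only on $B$. We then take $h$ small and assume $\kappa\le m/(A^2h^3)$. Put
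$$a=Ah^2/m,\qquad P_t=S_t+aD_t,\qquad\bar P=G+a(1+\nu)I .$$
Let $z_t$ be the Frobenius norm of $Z_t=G^{-1/2}S_tG^{-1/2}-I$. Let $\Pi$ be the spectral projector of $G$ onto eigenvalues at most $h/m$. It commutes with $\bar P$. With $q=4K+3$, define the quadratic forms
$$U_t(u)=\|u\|_{P_t}^2-(\Pi u)^T(P_t-\bar P)\Pi u+Mz_t^2\|u\|_{S_t}^2,$$
$$R_t(u)=\frac{\|u\|_{P_t}^2}{\det(\bar P^{-1}P_t)},\qquad H_t=h^{-2}z_t^{2q}R_t,\qquad V_t=U_t+H_t .$$

Fix $t\ge W$. Write $\theta=\theta_{t+1}\in[h,2h]$, $z=z_t$, $e=e_t$, $e^+=e_t^+$ and $N=P_t-\bar P$. We have
$$Z_{t+1}=(1-\theta)Z_t+\theta\,\Xi,\qquad\mathbb E_t\Xi=0,\qquad\|\Xi\|_F\le C, \tag{23}$$
and $z\le C$. Since $G$ has unit diagonal, $\|\mathrm{Diag}(S_t)-I\|\le z$. Therefore
$$|u^TNu'|\le z\big(\|u\|_G\|u'\|_G+a\|u\|\|u'\|\big).$$
In particular, $|u^TNu|\le z\|u\|_{\bar P}^2$. Our assumption on $\kappa$ says that $a\sqrt\kappa\le\sqrt{h/m}$. Since $\|u'\|\le\sqrt\kappa\|u'\|_G$, it follows that
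$$|u^TNu'|\le\begin{cases}2z\sqrt{h/m}\,\|u\|\,\|u'\|_G&\text{if }\Pi u=u,\\ 2z\|u\|_G\|u'\|_G&\text{if }\Pi u=0.\end{cases} \tag{24}$$

**Part 2) Drift of $U$ when $z\le1/4$.** In this case $\frac34G\preceq S_t\preceq\frac54G$. Put $n=\|e^+\|_G$. By Lemma 1(a), $\|e\|_G\le C(n+\sqrt Q)$. Until $M$ and $A$ are fixed, the constants below do not depend on them.

We first replace $e$ by $e^+$ at fixed $t$.

- By Lemma 1(a)–(b), the first term of $U_t$ decreases by at least $c(Q+amn^2)=c(Q+Ah^2n^2)$.
- By (24) and Lemma 1(c), the second term changes by at most
$$|(\Pi(e^+-e))^TN\,\Pi(e^++e)|\le Cz\sqrt{hQ}\,(n+\sqrt Q).$$
- The third term does not increase.

We next replace $t$ by $t+1$ at fixed $e^+$. Since $\mathbb E_tP_{t+1}-P_t=-\theta N$, the first two terms together have conditional mean change
$$-\theta\,\big((I-\Pi)e^+\big)^TN(I+\Pi)e^+\le Chzn\|(I-\Pi)e^+\|_G. \tag{25}$$
To bound the last factor, take $e^\circ$ from Lemma 1(d) and put $u=(I-\Pi)e^\circ$. Then $\|u\|\le\sqrt{m/h}\,\|u\|_G$, and
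$$\|u\|_G^2=u^TS_te^\circ-u^T(S_t-G)e^\circ\le\|u\|_G\big(\sqrt{Q/h}+z\|e^\circ\|_G\big).$$
As $\|e^+-e^\circ\|_G\le C\sqrt Q$, we get $\|(I-\Pi)e^+\|_G\le C\sqrt{Q/h}+zn$. Hence (25) is at most $Czn\sqrt{hQ}+Chz^2n^2$.

The third term is $M$ times the product of $z^2$ and $\|e^+\|_S^2$. By (23), the first factor has an increment $O(h)$, with conditional mean at most $-\theta z^2+Ch^2$. The second factor is at least $\frac34n^2$. Its increment is $O(hn^2)$, with conditional mean at most $\theta zn^2\le\theta n^2/4$. The product therefore has conditional mean change at most $-\frac12hz^2n^2+Ch^2n^2$.

Adding these contributions and using Young's inequality, we obtain for small $h$
$$\mathbb E_tU_{t+1}(e^+)-U_t(e)\le-cQ-(cA-CM)h^2n^2+(C-M/2)hz^2n^2 .$$
We now fix $M$ and then $A$ so that the right side is at most $-c(Q+Ah^2n^2)$.

Since $\lambda_{\min}(S_t)\ge3/(4\kappa)$ and $\|u_j\|_{S_t}\ge\|e^+\|_{S_t}$, we have $Q\ge cmn^2/\kappa$. Consequently,
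$$\|e\|_G^2\le C(1+\kappa/m)Q,\qquad a\|e\|^2\le C(\kappa/m)Ah^2(n^2+Q).$$
As $Ah^2\le1$, these bounds give
$$\mathbb E_tU_{t+1}(e^+)\le U_t(e)-\frac c{1+\kappa/m}\|e\|_{\bar P}^2. \tag{26}$$

**Part 3) Drift of $H$.** Here $z$ is arbitrary. The eigenvalues of $\bar P^{-1}P_t$ are at most $B$. Their product is thus at most $B^{K-1}$ times the smallest one, and
$$|U_t(u)|\le C\|u\|_{\bar P}^2\le CR_t(u). \tag{27}$$
Lemma 1 gives $R_t(e^+)\le R_t(e)$.

Since $P_{t+1}\succeq(1-\theta)P_t$, all eigenvalues of $((1-\theta)P_t)^{-1}P_{t+1}$ are at least one. The largest is then at most their product, which gives
$$R_{t+1}(u)\le(1-\theta)^{1-K}R_t(u)\le(1+4Kh)R_t(u).$$
A second-order Taylor expansion in (23), followed by Young's inequality, gives
$$\mathbb E_tz_{t+1}^{2q}\le(1-\theta)^{2q}z^{2q}+C(h^2z^{2q-2}+h^{2q})\le(1-qh)z^{2q}+Ch^{q+1}.$$
Multiplying these bounds, we obtain
$$\mathbb E_tH_{t+1}(e^+)\le(1-2h)H_t(e)+Ch^{q-1}R_t(e). \tag{28}$$

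**Part 4) Conclusion.** Suppose first that $z\le1/4$. Then $R_t(u)\le C\|u\|_{\bar P}^2$ and $U_t(u)\ge\frac12\|u\|_{\bar P}^2$. Since $1+\kappa/m\le2h^{-3}$ and $q\ge7$, the last term of (28) is absorbed by half of the decrease in (26).

Suppose next that $z>1/4$. Then $R_t\le Ch^2H_t$. By (27) and (28),
$$V_t\ge(1-Ch^2)H_t,\qquad\mathbb E_tV_{t+1}(e^+)\le(1-2h+Ch^2)H_t(e).$$

In both cases $V_t(u)\ge\frac12\|u\|_{\bar P}^2$, and
$$\mathbb E_tV_{t+1}(e_t^+)\le(1-r)V_t(e_t),\qquad r=\frac c{W+\kappa/m}. \tag{29}$$
Moreover, $\bar P\succeq aI$ and $P_t\succeq(a/B)I$, so
$$(mW)^{-C}\|u\|^2\le V_t(u)\le(mW)^C\|u\|^2. \tag{30}$$
In particular, $\sqrt{V_t}$ is a norm. By Lemma 2, (A3), (29) and Minkowski's inequality, for $t\ge W$,
$$\sqrt{\mathbb EV_{t+1}(e_{t+1})}\le\sqrt{1-r}\,\sqrt{\mathbb EV_t(e_t)}+(mW)^CC^m\omega. \tag{31}$$

For the initial period, (1) and (A2) give $D_{t+1}\preceq(1+C\theta_{t+1})D_t$. By Lemma 1(b) and Lemma 2,
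$$\|e_{t+1}\|_{D_{t+1}}\le(1+C\theta_{t+1})\big(\|e_t\|_{D_t}+C^mW\omega\big).$$
Since $\sum_{t\le W+1}\theta_t\le C\log W$, we have $\|e_t\|\le W^C(\|x_1^\star\|+C^m\omega)$ for $t\le W+1$. This proves the theorem for these times. For later times, we iterate (31) from $t=\lceil W\rceil$ and apply (30). $\blacksquare$
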